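# Adaptive Effort in Analytic Evaluation: How Much Correlation Is Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

When applicants are scored on many correlated attributes, an evaluator can save effort by abandoning weak files early. Wang et al. (2022) proposed this as an advantage of holistic allocation, and supported it by simulating one screening rule on two attributes. We determine how large the saving can be in their model. There are $n$ applicants and $d$ attributes, values follow a power law with parameter $\delta>0$, attributes are linked by a Gaussian copula with correlation $\sigma\in(0,1)$, and evaluators are noiseless. We take $\delta$ and $\sigma$ to be fixed and known, fix a target probability of selecting the best applicant, and let $n\to\infty$.

There is a sharp threshold at $\sigma=1/(2+\delta)$. Above it, one evaluation per applicant on average suffices, whatever the number of attributes. Below it, for $d=n^\kappa$ with $\frac{\sigma}{1-\sigma}<\kappa<\frac{1-\sigma}{\delta+\sigma}$, every adaptive procedure needs $(nd)^{1-\sigma-o(1)}$ evaluations, which is polynomially more than $n$. A three-stage holistic procedure matches this lower bound, including the second-order term in the exponent. For larger $\kappa$ the cost returns to linear, so adding attributes can make selection polynomially cheaper.

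## 1 Introduction

Hiring and admissions committees seldom have time to read every part of every file. They rely on the parts of a file being correlated: after a weak transcript, the essay is unlikely to change the decision. The designer of such a process needs to know how much reading can be skipped before the best applicant is missed.

Wang et al. (2022) raise this issue when comparing two ways of dividing the work. Under ***holistic*** allocation, one evaluator holds all attributes of an applicant and can decide when to stop reading. Under ***segmented*** allocation, different evaluators hold different attributes, and stopping early requires additional rounds. Their Hypothesis 3 says that holistic allocation saves effort at little cost in accuracy when the attributes are highly correlated. Their evidence is a simulation with 200 applicants and two attributes, in which the second attribute is read only for applicants who do well on the first. They prove no bounds for this problem.

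We ask *how far this saving can be improved by any procedure, and how high the correlation has to be*. We answer both questions for large pools, using their data model, their top-1 metric and their assumption of noiseless evaluators. For the power law in their efficiency simulation ($\delta=1$), the critical correlation is exactly $1/3$. Above it, linear effort suffices for every number of attributes. Below it, there is an intermediate range of $d$ in which even a central coordinator who sees every score must read polynomially many attributes per applicant.

Several lines of work are related. Chin et al. (2019) study selection from one noisy score under a Gaussian copula, and Cohen, Lipton and Mansour (2019) study repeated tests of a candidate's skill. Best-arm identification with heavy tails (Agrawal, Juneja and Glynn 2020) seeks the largest population mean. Our target is the largest realized sum, which can be decided by one unread attribute. Fagin, Lotem and Naor (2003) also seek the largest realized aggregate, but they have access to each attribute in sorted order.

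The closest mathematical work concerns the generalized random energy model (Derrida 1985). The Gaussian variables underlying the data form a two-level instance of it. The Poisson limit of its extremes is known (Bovier and Kurkova 2004), and we use the truncated second-moment method described by Kistler (2014). Transitions between sums governed by their mean and sums governed by their largest terms are studied by Ben Arous, Bogachev and Molchanov (2005). Heavy tails under Gaussian copulas in fixed dimension are treated by Das and Fasen-Hartmann (2023).

Addario-Berry and Maillard (2020) determine which single values can be found efficiently in the continuous random energy model. Like them, we reveal extra information to the algorithm and then bound the success probability of each query. Our contribution is the sharp number of queries needed to find the largest row sum, and the correlation threshold that follows. To our knowledge, neither was known.

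## 2 Theoretical Background

We separate the efficiency question into two hypotheses that can be settled mathematically.

### 2.1 Strength of Correlation

An applicant can have the highest total in two ways. A ***generalist*** has the highest underlying ability and accumulates value over many attributes. A ***specialist*** has one exceptional attribute that supplies almost the whole total. A small sample of attributes can identify a generalist. For a specialist, the sample only indicates which files are worth searching. Stronger correlation should help in both respects: it favors generalists, and it narrows the search for specialists.

**Hypothesis A** (Studied in Section 4.1). *Above some correlation strictly below one, a constant number of evaluations per applicant suffices, however many attributes there are.*

### 2.2 Depth of Screening

The rule simulated by Wang et al. makes one decision per applicant, after one attribute. Other procedures may read several attributes before deciding, return to earlier files, or pool information across evaluators.

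**Hypothesis B** (Studied in Section 4.2). *Screening on one attribute captures essentially all of the saving available to adaptive procedures.*

We confirm Hypothesis A and refute Hypothesis B.

## 3 Modeling Framework

**Notation.** Applicant $i\in[n]$ has value $x_{ij}$ on attribute $j\in[d]$. We call the pair $(i,j)$ a cell, and write $N=nd$ for the number of cells. The quality of applicant $i$ is $S_i=\sum_j x_{ij}$. The best applicant $i^*=\arg\max_i S_i$ is almost surely unique. We write $\Phi$ for the standard normal c.d.f., and $\bar\Phi=1-\Phi$.

**Data generation.** We use the model of Wang et al., who take the power law from Kleinberg and Raghavan (2018). Fix $\delta>0$ and $\sigma\in(0,1)$. Let all $g_i$ and $\xi_{ij}$ be independent standard normals, and set
$$z_{ij}=\sqrt\sigma\,g_i+\sqrt{1-\sigma}\,\xi_{ij},\qquad x_{ij}=\psi(z_{ij}),\qquad \psi(z)=\bar\Phi(z)^{-1/(1+\delta)}.$$
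Then $\mathbb P(x_{ij}>y)=y^{-(1+\delta)}$ for $y\ge1$, and the variables $z_{ij}$ of one applicant have pairwise correlation $\sigma$. We call the unobserved $g_i$ the ability of applicant $i$.

**Procedures.** An evaluation reveals one value $x_{ij}$, or equivalently $z_{ij}$. A procedure with budget $B$ makes at most $B$ evaluations and then selects an applicant $\hat\imath$. It knows $\sigma$ and $\delta$, may randomize, and may choose each cell using all previous observations. This class includes holistic allocation with any stopping rule, and segmented allocation with any number of rounds.

**Metric.** The accuracy of a procedure is $\mathbb P(\hat\imath=i^*)$. For fixed $p\in(0,1)$, let $Q_p(n,d)$ be the smallest budget with which accuracy at least $p$ is achievable. Unless stated otherwise, $d=d(n)$ and
$$n\to\infty,\qquad \frac{\ln d}{\ln n}\to\kappa\in[0,\infty].$$
A fixed number of attributes corresponds to $\kappa=0$.

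## 4 Methods and Results

### 4.1 Optimal Effort

**Formulation.** Define
$$\kappa_-=\frac{\sigma}{1-\sigma},\qquad \kappa_+=\frac{1-\sigma}{\delta+\sigma},\qquad W=\sqrt{2\sigma(1-\sigma)\ln N}.$$
Let $k=\min\{d,\lceil(\ln n)^4\rceil\}$. For a parameter $t\in\mathbb R$, let $h_t=\sqrt{2\sigma\ln N}-t\sqrt{1-\sigma}$. Our upper bounds use the following ***three-stage screening*** procedure.

1. Evaluate attribute 1 of every applicant. Discard those with $z_{i1}\le(\ln n)^{1/4}$.
2. Evaluate attributes $2,\dots,k$ of the survivors. Estimate their abilities by $\hat g_i=\frac1{k\sqrt\sigma}\sum_{j\le k}z_{ij}$.
3. If $\kappa>\kappa_+$, select the survivor with the largest $\hat g_i$. If $\kappa\le\kappa_+$, first discard those with $\hat g_i\le h_t-1/\ln n$ (omit this when $k=d$). Then finish reading the remaining applicants and select the one with the largest $S_i$.

If nobody remains, the selection is arbitrary. Whether to continue with an applicant depends only on that applicant's file. Holistic evaluators can therefore follow the rule without communicating, apart from an overall budget cap that is exceeded with vanishing probability. The rule can also be run as a segmented allocation with three rounds.

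**Theoretical results.**

**Theorem 1.** *Fix $\delta>0$, $\sigma\in(0,1)$ and $p\in(0,1)$.*

*(a) If $\kappa<\kappa_-$ or $\kappa>\kappa_+$, then $Q_p(n,d)=(p+o(1))\,n$.*

*(b) If $\kappa_-<\kappa<\kappa_+$, then*
$$Q_p(n,d)=N^{1-\sigma}\exp\Big\{\big(\Phi^{-1}(p)+o(1)\big)W\Big\}.$$
*This equals $n^{(1+\kappa)(1-\sigma)+o(1)}$, where $(1+\kappa)(1-\sigma)>1$. Moreover, for any fixed $\varepsilon>0$, every procedure with budget at most $N^{1-\sigma-\varepsilon}$ has $S_{\hat\imath}/S_{i^*}\to0$ in probability.*

The proof is in Appendix A. The last assertion shows that the difficulty does not come from near-ties. A procedure whose budget is too small by a polynomial factor obtains a vanishing fraction of the best quality.

The interval $(\kappa_-,\kappa_+)$ is nonempty exactly when $\sigma<1/(2+\delta)$. This gives the threshold in Hypothesis A, proved in Appendix B.

**Corollary 2.** *Fix $\delta>0$, $\sigma\in(0,1)$ and $p\in(0,1)$. As $n\to\infty$,*
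$$\sup_{d\ge1}Q_p(n,d)=\begin{cases}(p+o(1))\,n&\text{if }\sigma>\frac1{2+\delta},\\[4pt] n^{\frac{(1-\sigma)(1+\delta)}{\delta+\sigma}+o(1)}&\text{if }\sigma\le\frac1{2+\delta}.\end{cases}$$
*The exponent in the second case exceeds $1$ whenever $\sigma<1/(2+\delta)$.*

**Effect of the number of attributes ($d$).** The proof shows that for $\kappa<\kappa_+$ the best applicant is a specialist, with ability close to $\sqrt{2\sigma\ln N}$. Roughly a fraction $N^{-\sigma}$ of applicants are this able. The exceptional attribute must be found among their $N^{1-\sigma}$ cells, even if all abilities are revealed for free. This search dominates the cost once $\kappa>\kappa_-$. For $\kappa>\kappa_+$ the best applicant is a generalist, and no search is needed. When $\kappa_-<\kappa_+$, the cost exponent therefore drops discontinuously at $\kappa_+$.

**Effect of the power-law parameter ($\delta$).** The formula in Theorem 1(b) does not involve $\delta$. A heavier tail instead increases $\kappa_+$, so that specialists win over a longer range of $d$. This raises the critical correlation, which nevertheless stays below $1/2$ for every $\delta>0$.

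### 4.2 Comparison with Simpler Schemes

**Formulation.** A procedure is ***non-adaptive*** if it chooses all its cells before seeing any value. One-round segmented allocation is an example.

In ***one-attribute screening***, the applicants are divided equally between two evaluators. Each reads attribute 1 of all their applicants, and finishes the files in the top $\tau$-fraction (rounded up). The best finished applicant is selected. For $d=2$, this is the rule simulated by Wang et al.

**Theorem 3.** *Fix $\delta>0$ and $\sigma\in(0,1)$. Let $d\ge2$ and $\kappa<\kappa_+$.*

*(a) The smallest budget with which a non-adaptive procedure achieves a fixed accuracy $p\in(0,1)$ is $(p+o(1))N$.*

*(b) Let $\tau=N^{-\theta}$ for a fixed $\theta>0$. One-attribute screening has accuracy $1-o(1)$ if $\theta<\sigma^2$, and accuracy at most $1/d+o(1)$ if $\theta>\sigma^2$.*

The proof is in Appendix C. For $\kappa<\kappa_+$ and a target $p>\limsup 1/d$, the required budgets are as follows, up to factors $n^{o(1)}$.

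| Scheme | Budget | Example: $\delta=1,\ \sigma=0.2,\ d=\sqrt n$ |
|---|---|---|
| Non-adaptive | $N$ | $n^{1.5}$ |
| One-attribute screening | $n+N^{1-\sigma^2}$ | $n^{1.44}$ |
| Optimal | $n+N^{1-\sigma}$ | $n^{1.2}$ |

Thus Hypothesis B fails: the exponent $1-\sigma^2$ can be improved to $1-\sigma$, and no further. For fixed $d$, Theorems 1(a) and 3(a) also show that *any* fixed positive correlation gives the full factor-$d$ saving as the pool grows.

## 5 Discussion

In this model, the correlation needed for efficient evaluation depends on the length of the files. Any positive correlation suffices for a fixed number of attributes. For all numbers of attributes at once, the threshold is $1/(2+\delta)$. Our lower bounds also apply when evaluators add independent noise, since a procedure could simulate that noise itself. The upper bounds use noiseless reports and known parameters.

Several questions remain open.

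- The results are asymptotic. The factor $e^{tW}$ is substantial for moderate pools, and accurate finite-sample bounds would be useful.
- When $\kappa_-\le\kappa_+$, Theorem 1 omits the two endpoints. At $\kappa_-$ our proofs give $Q_p=n^{1+o(1)}$. We do not resolve the transition at $\kappa_+>\kappa_-$.
- Screening lets an early score end an application. Its interaction with biased evaluators, whom Wang et al. study separately, is not addressed here.

# Appendices

## A Proof of Theorem 1

We first collect common estimates, then describe the best applicant on each side of $\kappa_+$, and finally prove the lower and upper bounds. "With high probability" (w.h.p.) means with probability tending to one. Write
$$a=1+\delta,\quad L=\ln n,\quad G=\sqrt{2L},\quad U=\sqrt{2\ln N},\quad \rho=\frac{\sigma}{\delta+\sigma},\quad X_i=\max_j x_{ij}.$$

### A.1 Preliminaries

**Gaussian estimates.** We use the standard bounds $\bar\Phi(z)\le e^{-z^2/2}$ and $\Phi'(z)/\bar\Phi(z)\ge z$ for $z\ge0$, and the expansion $\ln\bar\Phi(z)=-z^2/2+O(\ln z)$ as $z\to\infty$. They give
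$$(\ln\psi)'(z)\ge \frac za,\qquad \ln\psi(z)=(1+o(1))\frac{z^2}{2a}\quad(z\to\infty).\tag{1}$$
For fixed $t$, they also give
$$N\,\bar\Phi(h_t+o(1))=N^{1-\sigma}e^{(t+o(1))W}.\tag{2}$$

Let $g_{(1)}>g_{(2)}$ be the two largest abilities. It is classical that $G(g_{(1)}-g_{(2)})$ converges in law to a standard exponential variable (Leadbetter, Lindgren and Rootzén 1983, Chapters 1–2). Also $n\bar\Phi(G)\to0$ and $n\bar\Phi(G-1)\to\infty$. Hence w.h.p.
$$G-1\le g_{(2)},\qquad g_{(2)}+1/L\le g_{(1)}\le G.\tag{3}$$

**Conditioning on a large cell.** Fix $y>0$. The event $\{x_{ij}>yN^{1/a}\}$ has probability $y^{-a}/N$, and equals $\{z_{ij}>u\}$ for some $u=U+o(1)$. Given this event, $z_{ij}-U\to0$ in probability, because $\bar\Phi(u+s)/\bar\Phi(u)\le e^{-us}$ for $s\ge0$.

Let $Y$ be standard normal and jointly normal with $z_{ij}$, with fixed correlation $r$. Since $Y-rz_{ij}$ is independent of $z_{ij}$,
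$$\text{given } x_{ij}>yN^{1/a},\qquad Y-rU\ \text{ converges in law to }\ \mathcal N(0,1-r^2).\tag{4}$$

**Conditional means.** Let $\mu(g)=\mathbb E[x_{ij}\mid g_i=g]$, an increasing function. By (1) and the boundedness of $\psi$ on $(-\infty,0]$, for each $\lambda\in(1/a,1)$ there is $C_\lambda$ with $\psi(z)\le C_\lambda e^{\lambda z^2/2}$ for all $z$. A Gaussian integral gives
$$\mu(g)\le \frac{C_\lambda}{\sqrt{1-\lambda(1-\sigma)}}\exp\Big\{\frac{\lambda\sigma g^2}{2(1-\lambda(1-\sigma))}\Big\}.$$
Since $\lambda$ can be arbitrarily close to $1/a$, for each fixed $c\in(0,1]$ we have
$$\mu(cG)\le n^{\rho c^2+o(1)}.\tag{5}$$
The value $\kappa_+$ enters through the identity
$$\frac{N^{1/a}}{d\,n^{\rho}}=\Big(\frac{n^{\kappa_+}}{d}\Big)^{\delta/a}.\tag{6}$$

**Concentration.** For a deterministic level $M>0$, let $T_i=\sum_j\min\{x_{ij},M\}$ and $m(g)=\mathbb E[T_i\mid g_i=g]$. The function $m$ is nondecreasing, and $m\le d\mu$.

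Given $g_i$, the summands are independent, lie in $[0,M]$, and have total variance at most $Mm(g_i)$. By Bernstein's inequality, $|T_i-m(g_i)|$ exceeds $\sqrt{2Mm(g_i)s}+2Ms/3$ with probability at most $2e^{-s}$. Taking $s=2L$ and a union bound, w.h.p.
$$|T_i-m(g_i)|\le2\sqrt{m(g_i)ML}+2ML\qquad\text{for all }i.\tag{7}$$

### A.2 The best applicant when $\kappa\le\kappa_+$

In this range $\sigma(1+\kappa)\le\sigma a/(\delta+\sigma)<1$. Therefore, for fixed $t$,
$$h_t/G\to c_0:=\sqrt{\sigma(1+\kappa)}\in(0,1).\tag{8}$$
Let $H=\{i:g_i>h_t\}$, and define
$$V_1=N^{-1/a}\max_{i\in H}X_i,\qquad V_0=N^{-1/a}\max_{i\notin H}X_i,\qquad q_y(g)=\mathbb P(x_{ij}>yN^{1/a}\mid g_i=g).$$
An empty maximum is zero. Note that $q_y$ is increasing in $g$.

Part (b) below is a version of the known Poisson limit for the generalized random energy model that also records the ability. We prove it for completeness.

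**Lemma 4.** *Let $\kappa\le\kappa_+$ and fix $t$.*

*(a) For every fixed $y>0$, $d\,q_y(G)\to0$.*

*(b) For all $y_0,y_1>0$, $\ \mathbb P(V_0\le y_0,V_1\le y_1)\to\exp\{-\bar\Phi(t)y_0^{-a}-\Phi(t)y_1^{-a}\}$.*

*(c) There is a deterministic sequence $\epsilon_n\to0$ such that w.h.p. $S_i-X_i\le\epsilon_nN^{1/a}$ for all $i\notin H$. If $\kappa<\kappa_+$, this holds for all $i\in[n]$.*

*(d) $\liminf\mathbb P(i^*\in H)\ge\Phi(t)$. If $\kappa<\kappa_+$, then $\mathbb P(i^*\in H)\to\Phi(t)$, and both $X_{i^*}/N^{1/a}$ and $S_{i^*}/N^{1/a}$ have limiting c.d.f. $\exp(-y^{-a})$.*

**Proof of (a).** Let $M=N^{(1-\eta)/a}$ for a small $\eta>0$ chosen below, and let $\pi(g)=\mathbb P(x_{ij}>M\mid g_i=g)$. By (1), $\psi^{-1}(M)/G\to\sqrt{(1-\eta)(1+\kappa)}$. Hence $\pi(G)=\bar\Phi\big((b(\eta)+o(1))G\big)$, where
$$b(\eta)=\frac{\sqrt{(1-\eta)(1+\kappa)}-\sqrt\sigma}{\sqrt{1-\sigma}}.$$
By Cauchy–Schwarz, $\sqrt\sigma+\sqrt{(1-\sigma)\kappa}\le\sqrt{1+\kappa}$, with equality only at $\kappa=(1-\sigma)/\sigma$. That value exceeds $\kappa_+$, so $b(0)>\sqrt\kappa$. Choose $\eta$ so that $b(\eta)>\sqrt{\kappa+\eta(1+\kappa)}$. Then
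$$N^\eta\,d\,\pi(G)=n^{\eta(1+\kappa)+\kappa-b(\eta)^2+o(1)}\to0.\tag{9}$$
Since $q_y\le\pi$ for large $n$, part (a) follows.

**Proof of (b).** Set
$$\Lambda_0=\sum_i d\,q_{y_0}(g_i)\mathbf 1\{g_i\le h_t\},\qquad \Lambda_1=\sum_i d\,q_{y_1}(g_i)\mathbf 1\{h_t<g_i\le G\}.$$
By (8), $G-\sqrt\sigma\,U\to\infty$. Applying (4) with $Y=g_i$ and $r=\sqrt\sigma$ gives
$$\mathbb E\Lambda_1=y_1^{-a}\,\mathbb P(h_t<g_i\le G\mid x_{ij}>y_1N^{1/a})\to\Phi(t)y_1^{-a}.$$
In the same way, $\mathbb E\Lambda_0\to\bar\Phi(t)y_0^{-a}$.

Each $\Lambda_\ell$ is a sum of independent terms in $[0,d\,q_{y_\ell}(G)]$. Thus $\operatorname{Var}\Lambda_\ell\le d\,q_{y_\ell}(G)\,\mathbb E\Lambda_\ell\to0$, and both sums converge in probability to the limits of their means.

Given the abilities, all cells are independent. If all abilities are at most $G$, the conditional probability of $\{V_0\le y_0,V_1\le y_1\}$ is
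$$\prod_{i\notin H}(1-q_{y_0}(g_i))^d\prod_{i\in H}(1-q_{y_1}(g_i))^d=e^{-(1+o(1))(\Lambda_0+\Lambda_1)},$$
where the $o(1)$ is uniform by part (a). Now use (3) and bounded convergence.

**Proof of (c).** Keep $M$ and $\pi$ from part (a). The probability that some applicant of ability at most $G$ has two cells above $M$ is at most
$$nd^2\,\mathbb E\big[\pi(g_1)^2\mathbf 1\{g_1\le G\}\big]\le N\,\mathbb E[\pi(g_1)]\cdot d\,\pi(G)=N^\eta d\,\pi(G),$$
which tends to zero by (9). So w.h.p. every applicant has at most one such cell, and (7) gives
$$S_i-X_i\le T_i\le2d\mu(g_i)+3ML\qquad\text{for all }i.$$
We have $ML=o(N^{1/a})$, so it remains to bound $d\mu(g_i)$.

Fix $c\in(c_0,1)$. For $i\notin H$, equations (8), (5) and (6) give
$$d\mu(g_i)\le d\,n^{\rho c^2+o(1)}\le N^{1/a}n^{-\rho(1-c^2)+o(1)}.$$
If $\kappa<\kappa_+$, equations (3), (5) and (6) give $d\mu(g_i)\le d\,n^{\rho+o(1)}=o(N^{1/a})$ for every $i$.

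**Proof of (d).** By (b), $V_0^{-a}$ and $V_1^{-a}$ converge jointly to independent exponential variables with rates $\bar\Phi(t)$ and $\Phi(t)$. Hence both $\mathbb P(V_1>V_0+\epsilon_n)$ and $\mathbb P(V_1\ge V_0-\epsilon_n)$ tend to $\Phi(t)$.

On the event in (c), $V_1>V_0+\epsilon_n$ implies $i^*\in H$. If $\kappa<\kappa_+$, then on the same event $i^*\in H$ implies $V_1\ge V_0-\epsilon_n$. In that case, both $X_{i^*}/N^{1/a}$ and $S_{i^*}/N^{1/a}$ are also within $\epsilon_n$ of $\max\{V_0,V_1\}$, whose limiting c.d.f. is $\exp(-y^{-a})$. ∎

### A.3 The best applicant when $\kappa>\kappa_+$

**Lemma 5.** *If $\kappa_+<\kappa\le\infty$, then w.h.p. $i^*=\arg\max_i g_i$.*

**Proof.** Let $M=LN^{1/a}$ and $D=d\,n^\rho$. Some cell exceeds $M$ with probability at most $L^{-a}$, so w.h.p. $S_i=T_i$ for all $i$. By (6), there is $c>0$ such that $M\le Dn^{-c}$ for large $n$. By (3) and (5), w.h.p. $m(g_i)\le Dn^{o(1)}$ for all $i$. Thus (7) gives, w.h.p.,
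$$\max_i|S_i-m(g_i)|\le Dn^{-c/2+o(1)}.$$
By (3) and the monotonicity of $m$, it now suffices to show that
$$m(g+1/L)-m(g)\ge Dn^{-o(1)}\qquad\text{uniformly for }g\in[G-1,G].\tag{10}$$

With $z=\sqrt\sigma g+\sqrt{1-\sigma}\,\xi$ and $\xi$ standard normal, the left side of (10) is
$$d\;\mathbb E\big[\min\{\psi(z+\sqrt\sigma/L),M\}-\min\{\psi(z),M\}\big].$$
The integrand is nonnegative, so we may restrict to $\xi\in[\xi_0,\xi_0+1]$, where $\xi_0=G\sqrt{\sigma(1-\sigma)}/(\delta+\sigma)$. This event has probability $n^{-\sigma(1-\sigma)/(\delta+\sigma)^2+o(1)}$.

On this event, $z=(1+o(1))\,Ga\sqrt\sigma/(\delta+\sigma)$. By (1), both values of $\psi$ equal $n^{a\sigma/(\delta+\sigma)^2+o(1)}$. They are below $M$ for large $n$, because $a\sigma<\delta+\sigma$ and $M\ge n^{(1+\kappa_+)/a}=n^{1/(\delta+\sigma)}$. By the derivative bound in (1), their difference is at least $\psi(z)/L$ for large $n$.

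Finally,
$$\frac{a\sigma-\sigma(1-\sigma)}{(\delta+\sigma)^2}=\rho,$$
which proves (10). None of the $o(1)$ terms in this proof depends on $d$, so the argument includes $\kappa=\infty$. ∎

### A.4 Lower bounds

We may assume that no cell is evaluated twice.

**A linear bound for every $d$.** Reveal an applicant's whole file when the procedure first evaluates or selects that applicant. Afterwards, reveal the remaining files in index order. Each new file is chosen using only earlier files and independent randomness, so the files in order of revelation are i.i.d. The position of the best one is therefore uniform on $[n]$. The selected applicant is among the first $B+1$, so the accuracy is at most $(B+1)/n$. Hence
$$Q_p(n,d)\ge pn-1.\tag{11}$$

**The cost of finding a specialist.** Let $\kappa<\kappa_+$. Fix $t\in\mathbb R$ and $y>0$, and call a cell *large* if its value exceeds $yN^{1/a}$. Reveal all abilities to the procedure. Given the abilities, the cells are independent. Each unread cell therefore keeps its conditional law whatever the procedure has observed. This has two consequences.

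First, by (3) and Lemma 4(a), for every budget,
$$\mathbb P(\hat\imath\text{ has an unread large cell})\le\mathbb P(g_{(1)}>G)+d\,q_y(G)\to0.\tag{12}$$

Second, each evaluation of an applicant outside $H$ finds a large cell with conditional probability at most $q_y(h_t)$. By monotonicity, $q_y(h_t)\bar\Phi(h_t)\le\mathbb E\,q_y(g_1)=y^{-a}/N$. Therefore
$$\mathbb P(\text{a large cell is read outside }H)\le\frac{B\,y^{-a}}{N\bar\Phi(h_t)}.$$
Together with (12), this shows that whenever $B=o(N\bar\Phi(h_t))$,
$$\mathbb P(\hat\imath\notin H,\ X_{\hat\imath}>yN^{1/a})\to0.\tag{13}$$

If $\hat\imath=i^*$, then $i^*\in H$, or $i^*$ has no large cell, or the event in (13) occurs. By Lemma 4(d), the accuracy is at most $\Phi(t)+\exp(-y^{-a})+o(1)$. Since $y$ can be arbitrarily small, it is at most $\Phi(t)+o(1)$.

Take $B=\lfloor N\bar\Phi(h_t)/L\rfloor$ and use (2). For every $t<\Phi^{-1}(p)$ we obtain
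$$Q_p(n,d)\ge N^{1-\sigma}e^{(t+o(1))W}.\tag{14}$$

**Quality of the selected applicant.** Still with $\kappa<\kappa_+$, suppose $B\le N^{1-\sigma-\varepsilon}$. Then (13) holds for every $t$. By Lemma 4(b),
$$\limsup\mathbb P(X_{\hat\imath}>yN^{1/a})\le\lim\mathbb P(V_1>y)=1-e^{-\Phi(t)y^{-a}}.$$
Letting $t\to-\infty$ shows that $X_{\hat\imath}/N^{1/a}\to0$ in probability. By Lemma 4(c), the same holds for $S_{\hat\imath}/N^{1/a}$. By Lemma 4(d), $S_{i^*}/N^{1/a}$ converges in law to a strictly positive variable. Hence $S_{\hat\imath}/S_{i^*}\to0$ in probability.

### A.5 Upper bounds

**Lemma 6.** *Three-stage screening has the following guarantees.*

*(a) If $\kappa>\kappa_+$, it achieves accuracy $1-o(1)$ with budget $(1+o(1))n$.*

*(b) If $\kappa\le\kappa_+$ and $t$ is fixed, it achieves accuracy at least $\Phi(t)-o(1)$ with budget $(1+o(1))n+N^{1-\sigma}e^{(t+o(1))W}$.*

**Proof.** It suffices to meet each budget w.h.p., since stopping when it runs out then costs only $o(1)$ in accuracy.

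*The best applicant survives stage 1.* There is $c>0$ such that w.h.p. $g_{i^*}\ge cG$. For $\kappa>\kappa_+$, this follows from Lemma 5 and (3). For $\kappa\le\kappa_+$, take $c=c_0/2$ and apply (8) and Lemma 4(d) with arbitrarily large values of the parameter.

Now fix $i$ and condition on all the independent normals except $\xi_{i1}$. The event $\{i^*=i\}$ is an upper half-line in $\xi_{i1}$, possibly the whole line. It is therefore nonpositively correlated with $\{\xi_{i1}<-s\}$, so
$$\mathbb P(i^*=i,\ \xi_{i1}<-s)\le\mathbb P(i^*=i)\,\bar\Phi(s).$$
Sum over $i$ with $s=L^{1/4}$. It follows that w.h.p. $z_{i^*1}\ge c\sqrt\sigma\,G-L^{1/4}>L^{1/4}$.

*Stages 1 and 2 cost $(1+o(1))n$.* Stage 1 costs $n$. The expected cost of stage 2 is at most $nk\,e^{-\sqrt L/2}=o(n/L)$. By Markov's inequality, its cost is at most $n/L$ w.h.p.

If $k=d$, all survivors have now been read in full, and (b) follows. This case does not arise in (a) for large $n$. From now on, assume $k=\lceil L^4\rceil<d$.

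*The ability estimates are accurate.* The formula for $\hat g_i$ defines it for every applicant, whether or not the cells are read. The error $\hat g_i-g_i$ is centered normal with variance $O(L^{-4})$. By a union bound, w.h.p.
$$\max_i|\hat g_i-g_i|<\frac1{2L}.\tag{15}$$

*Stage 3.* If $\kappa>\kappa_+$, then (3), (15) and Lemma 5 show that w.h.p. $i^*$ has the largest estimate. This proves (a).

If $\kappa\le\kappa_+$, then on the event (15) every survivor in $H$ is read in full. By Lemma 4(d), the accuracy is at least $\Phi(t)-o(1)$. On the same event, every applicant read in full has $g_i>h_t-2/L$. By Markov's inequality, w.h.p. there are at most $Ln\bar\Phi(h_t-2/L)$ such applicants. By (2), reading them costs at most $N^{1-\sigma}e^{(t+o(1))W}$. ∎

### A.6 Combining the bounds

For finite $\kappa$ and fixed $t$, we have $N^{1-\sigma}e^{(t+o(1))W}=n^{(1+\kappa)(1-\sigma)+o(1)}$. The exponent $(1+\kappa)(1-\sigma)$ is below $1$ for $\kappa<\kappa_-$ and above $1$ for $\kappa>\kappa_-$.

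**Part (a).** The lower bound is (11). For the upper bound, either $\kappa>\kappa_+$, or both $\kappa\le\kappa_+$ and $\kappa<\kappa_-$. In either case, for any fixed $\zeta>0$, Lemma 6 gives error at most $\zeta+o(1)$ with budget $(1+o(1))n$.

Fix $p'\in(p,1)$ and $\zeta<p'-p$. Apply the procedure to the first $\lceil p'n\rceil$ applicants only, which does not change $\kappa$. The overall best applicant is among them with probability at least $p'$. For large $n$, the accuracy is thus at least $p'-\zeta-o(1)>p$, with budget $(p'+o(1))n$. Let $p'\downarrow p$.

**Part (b).** Inequality (14) holds for every $t<\Phi^{-1}(p)$. Lemma 6(b) gives the reverse inequality for every $t>\Phi^{-1}(p)$, because its linear term is negligible when $\kappa>\kappa_-$. The assertion about quality was proved in Section A.4. ∎

## B Proof of Corollary 2

Every sequence of pairs $(n,d)$ with $n\to\infty$ has a subsequence along which $\ln d/\ln n$ converges in $[0,\infty]$. An asymptotic upper bound that is the same for all $\kappa$ therefore holds uniformly in $d$. Also,
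$$\kappa_+-\kappa_-=\frac{1-(2+\delta)\sigma}{(\delta+\sigma)(1-\sigma)}.$$

If $\sigma>1/(2+\delta)$, then $\kappa_+<\kappa_-$, and Theorem 1(a) covers every $\kappa$.

Otherwise, let $\omega=(1-\sigma)(1+\kappa_+)=(1-\sigma)(1+\delta)/(\delta+\sigma)$. Then $\omega\ge1$, with equality exactly when $\sigma=1/(2+\delta)$. Lemma 6 gives $Q_p\le n^{\omega+o(1)}$ for every $\kappa$. If $\sigma<1/(2+\delta)$, the matching lower bound follows from Theorem 1(b) with $d=\lceil n^\kappa\rceil$ and $\kappa\uparrow\kappa_+$. If $\sigma=1/(2+\delta)$, it follows from (11). ∎

## C Proof of Theorem 3

Let $j^*$ be the attribute on which $i^*$ has its largest value. The data distribution is invariant under permutations of applicants and of attributes, so $(i^*,j^*)$ is uniform over the $N$ cells. As before, a cell is large if its value exceeds $yN^{1/a}$.

### C.1 Proof of Theorem 3(a)

A non-adaptive procedure reads $(i^*,j^*)$ with probability at most $B/N$. Suppose it selects $i^*$ without reading that cell. Then either the cell is not large, or the event in (12) occurs. By Lemma 4(d), the accuracy is at most $B/N+\exp(-y^{-a})+o(1)$. Letting $y\downarrow0$ gives the lower bound. Conversely, reading $\lceil pn\rceil$ complete files and selecting the best of them achieves accuracy at least $p$. ∎

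### C.2 Proof of Theorem 3(b)

The rule succeeds exactly when $i^*$ passes the screen. Fix a small $\varepsilon>0$. By (4) with $Y=z_{i1}$ and $r=\sigma$, the expected number of large cells $(i,j)$ with $j\ne1$ and $|z_{i1}-\sigma U|\ge\varepsilon U$ tends to zero. By Lemma 4(d), the cell $(i^*,j^*)$ is large with probability $1-\exp(-y^{-a})+o(1)$. Letting $y\downarrow0$ gives
$$\mathbb P\big(j^*\ne1,\ |z_{i^*1}-\sigma U|\ge\varepsilon U\big)\to0.\tag{16}$$
If $j^*=1$ and that cell is large, then $z_{i^*1}\ge U-o(1)$. Combining the two cases, w.h.p. $z_{i^*1}>(\sigma-\varepsilon)U$.

Next, fix $c>0$ with $c^2(1+\kappa)<1$. For each evaluator, the number of assigned applicants with $z_{i1}>cU$ is binomial with mean $nN^{-c^2+o(1)}\to\infty$. This number is therefore $nN^{-c^2+o(1)}$ w.h.p. Since $\sigma^2(1+\kappa)<1$, we may take $c=\sigma\pm\varepsilon$ for small $\varepsilon$.

If $\theta<\sigma^2$, choose $\varepsilon$ with $(\sigma-\varepsilon)^2>\theta$. Then w.h.p. each evaluator has fewer applicants above $(\sigma-\varepsilon)U$ than the number of files to be finished. All of them pass the screen, including $i^*$.

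If $\theta>\sigma^2$, choose $\varepsilon$ with $(\sigma+\varepsilon)^2<\theta$. Then w.h.p. each evaluator has more applicants above $(\sigma+\varepsilon)U$ than the number of files to be finished, so only such applicants pass. By (16), the accuracy is at most $\mathbb P(j^*=1)+o(1)=1/d+o(1)$. ∎
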